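\documentclass{article}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage{algorithm,algpseudocode}
\usepackage[square,authoryear]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Safe Balls and the Optimal Radius--Time Tradeoff for Agnostic\\
Learning of Robust Halfspaces under $\ell_p$ Feature Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust agnostic learning asks for a classifier that withstands feature perturbations of radius $(1-\nu)\gamma$ about as often as the best halfspace withstands radius $\gamma$.
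The best published algorithms take time exponential in $1/(\nu\gamma)^2$, and the complexity for learners that need not output a halfspace was left open.
We determine the exponent, up to logarithmic factors, for every $\ell_p$ norm and every slack $\nu$.
It is $\kappa\asymp\gamma^{-1}\nu^{-1/p}$ for $1\le p\le2$, and $\kappa=\gamma^{-1}\min\{1/\nu,\sqrt{p/\nu}\}$ for $2\le p\le\infty$.
For $1<p<\infty$ and small $\nu$, this is polynomially below the degree $1/(\nu\gamma)$ needed to approximate the robust loss by a polynomial.
The learner works with shrinking safe balls around an optimal halfspace.
Screening lowers the degree needed inside each ball, and an optimality gap yields either a certified classifier or a short list of smaller balls, one of which is safe.
At excess error of order $\kappa^{-1/2}$, we prove an unconditional lower bound of $2^{\Omega(\kappa)}$ for statistical query learners, and a corresponding reduction from noisy parity that applies to all learners.
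\end{abstract}

\section{Introduction}

Large-margin halfspaces~\citep{cortes1995} are a basic model of supervised learning, and their margin has a direct meaning under feature noise.
A sample has margin above $\gamma$ exactly when its whole uncertainty ball of radius $\gamma$ is classified correctly.
This observation connects margin maximization to worst-case robust training~\citep{xu2009}.

When the labels are consistent with a robust halfspace, such a halfspace can be found in polynomial time~\citep{montasser2020}.
With arbitrary labels, however, competing with the best halfspace at the same radius is intractable.
\citet{dkm2020} therefore evaluate the learner at radius $\rho=(1-\nu)\gamma$ and the competing halfspace at radius $\gamma$.
The slack $\nu$ is the fraction of the robustness that is given up, and the question is how much computation it saves.

Algorithms in this area can be classified by their output.
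Proper learners return a halfspace.
For the $\ell_2$ norm and constant $\nu$, \citet{dkm2019} give one with time $\poly(d/\varepsilon)\,2^{\widetilde O(1/\gamma^2)}$, where $d$ is the dimension and $\varepsilon$ the excess error.
\citet{dkm2020} reach $1+\alpha$ times the optimal error, plus $\varepsilon$, in time $\poly(d/\varepsilon)(1/\alpha)^{O(p/(\nu\gamma)^2)}$ for $2\le p<\infty$, and in time $\poly(1/\varepsilon)\,d^{O(\log(1/\alpha)/(\nu\gamma)^2)}$ for $p=\infty$.
Both papers prove conditional lower bounds for proper learners.

Improper learners may return any classifier, a freedom that can be essential for robustness~\citep{montasser2019}.
Kernel methods attain the exponent $\widetilde O(1/\gamma)$~\citep{sss2011,birnbaum2012}, but their guarantee concerns unperturbed samples.
Another line of work bounds the error and the mass near the decision boundary separately~\citep{lange2025,lange2026}, which is a different criterion from the one considered here.

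\citet[Section~5]{dkm2020} ask whether improper robust learners can be significantly faster, and \citet[Section~4]{dkm2019} ask for the fine-grained complexity of improper learning with a margin.
We study the quantitative form of these questions for approximation ratio one: what is the optimal exponent as a function of $\gamma$, $\nu$ and $p$?

The main obstacle is the dependence on $\nu$.
The learner has to distinguish margins that differ by $\nu\gamma$, and by Bernstein's inequality a bounded polynomial needs degree $\Omega(1/(\nu\gamma))$ to do so.
We get below this degree with the idea behind the screening rule of \citet{nguyen2026} for robust SVMs, which builds on \citet{ogawa2013} and \citet{ndiaye2017}.
They use a gap to enclose the optimal weight vector in a \emph{safe ball}, and then bound each robust margin over that ball.
The samples that remain undecided lie in a band whose width is proportional to the radius $r$ of the ball.
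A polynomial therefore has to be accurate only on this band.

A second effect allows a coarse resolution while $r$ is large.
In the Euclidean case, a perturbation of norm $\rho$ lowers a margin by nearly $\rho$ only for weight vectors that are nearly parallel to it.
If a vote is spread over a ball of radius $r$, most voters lose only $\rho-\Omega(\rho r^2)$.
The required degree becomes about
\[
\frac{r}{\nu\gamma+\rho r^2}=O\Big(\frac1{\gamma\sqrt\nu}\Big)\qquad\text{for every } r\le1 .
\]
We show that a failure to find a good spread vote reveals a direction in which the ball can be shrunk.
Table~\ref{tab:position} compares the outcome with earlier algorithms.

\begin{table}[H]
\centering
\caption{Logarithm of the running time, up to factors polylogarithmic in $d$, $1/(\nu\gamma)$ and $1/\varepsilon$}
\label{tab:position}
\begin{tabular}{lcccl}
\toprule
\textbf{Reference} & \textbf{Norm} & \textbf{Radius} & \textbf{Output} & \textbf{Exponent}\\
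\midrule
\citet{sss2011} & $p=2$ & $0$ & Improper & $\gamma^{-1}$\\
\citet{dkm2019} & $p=2$ & $0.99\gamma$ & Proper & $\gamma^{-2}$\\
\citet{dkm2020} & $2\le p<\infty$ & $(1-\nu)\gamma$ & Proper & $p\,\gamma^{-2}\nu^{-2}$\\
\citet{dkm2020} & $p=\infty$ & $(1-\nu)\gamma$ & Proper & $\gamma^{-2}\nu^{-2}$\\
\textbf{This paper} (tight) & $1\le p\le2$ & $(1-\nu)\gamma$ & Improper & $\gamma^{-1}\nu^{-1/p}$\\
\textbf{This paper} (tight) & $2\le p\le\infty$ & $(1-\nu)\gamma$ & Improper & $\gamma^{-1}\min\{1/\nu,\sqrt{p/\nu}\}$\\
\bottomrule
\end{tabular}
\end{table}

We make three contributions.
First, we give a convex program on a safe ball that either certifies a near-optimal robust classifier or shrinks the ball.
Second, we derive from it a learner with the exponents of Table~\ref{tab:position} (Theorem~\ref{thm:main}), whose dependence on $d$ is polynomial for $p=2$ (Theorem~\ref{thm:euclid}).
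Finally, we prove matching lower bounds for all $p$ and $\nu$ at inverse-polynomial excess error (Theorems~\ref{thm:sq} and~\ref{thm:lpn}).
In particular, at a fixed absolute slack $\tau=\gamma-\rho$, a larger Euclidean radius makes the problem \emph{easier}: the exponent is $1/\tau$ for $\rho=0$ and $1/\sqrt\tau$ for constant $\rho$.

Several tools come from earlier work.
We use the moment relaxations of \citet{lasserre2001}.
Minimizing a norm of the moments, so that they correlate with every solution, is an idea from list-decodable regression~\citep{karmalkar2019,raghavendra2020}.
Our decoding step is inspired by the random reweighting of \citet{barak2015} and by Maurey's sampling argument.
Localization to a band has been used under structured marginals~\citep{awasthi2017,daniely2015}.
Random thresholds and the reduction from parity through majority appear in \citet{kalai2008}.

Section~\ref{sec:model} defines the model.
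Section~\ref{sec:moment} introduces the convex program and its optimality condition.
Section~\ref{sec:screening} builds the learner, and Section~\ref{sec:lower} proves the lower bounds.

\section{Robust Learning with Uncertainty Sets}
\label{sec:model}

Fix $1\le p\le\infty$, its conjugate exponent $q$, radii $0\le\rho<\gamma\le1$, and $\varepsilon\in(0,1)$.
Samples $(x,y)$ come from an arbitrary distribution on $\{x\in\R^d:\|x\|_p\le1\}\times\{\pm1\}$.
The robust risk of $h:\R^d\to\{\pm1\}$ and the benchmark\footnote{The minimum is attained by lower semicontinuity. We count a margin equal to $\gamma$ as correct, which can only make the benchmark harder to match.} are
\[
\mathcal R_\rho(h)\triangleq\Pr\big[\exists z:\ \|z\|_p\le\rho,\ h(x+z)\ne y\big],
\qquad
\OPT_\gamma\triangleq\min_{\|w\|_q\le1}\Pr\big[y\ip wx<\gamma\big].
\]
A \emph{learner} outputs, with probability at least $2/3$, a classifier with $\mathcal R_\rho(h)\le\OPT_\gamma+\varepsilon$.
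Its time bound also covers the evaluation of $h$ at a point.
We count real arithmetic operations, comparisons and powers at unit cost, and a symmetric eigendecomposition at polynomial cost.

A \emph{statistical query} (SQ) of tolerance $\xi$ returns the mean of a chosen $[-1,1]$-valued function of $(x,y)$ to within $\xi$~\citep{kearns1998}.
By Hoeffding's inequality, $Q$ adaptive queries can all be answered, with probability $2/3$, from $O(Q\xi^{-2}\log(2Q))$ samples.

Let $\bar p\triangleq\max\{p,q\}$ and $\beta\triangleq\min\{1,2/q\}$, and define
\begin{equation}
\label{eq:kappa}
\tau\triangleq\gamma-\rho,\qquad
\nu\triangleq\frac\tau\gamma,\qquad
r_0\triangleq\min\{1,\sqrt{\bar p\nu}\},\qquad
\kappa\triangleq\frac{r_0^\beta}{\tau},\qquad
L\triangleq\log_2\frac2{\tau\varepsilon}.
\end{equation}
Since $1\le q^{1/q}\le2$, the number $\kappa$ is the exponent in Table~\ref{tab:position} up to a factor of two.
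We have $\sqrt\tau\le r_0\le1$, and hence $\tau^{-1/2}\le\kappa\le\tau^{-1}$.
All implicit constants below are absolute.

To treat all norms together we use the Mazur map $\phi_q(t)\triangleq\sign(t)|t|^{q/2}$.
Applied to each coordinate, it sends the $\ell_q$ unit ball to the Euclidean one.
For $q=\infty$ we only apply it to $|t|<1$, where we set it to zero.
The curvature of the norm enters through the following signed form of an inequality of \citet{aldaz2008}.

\begin{lemma}
\label{lem:young}
If $1<p<\infty$, then for all $t,v\in\R$,
\[
\frac{|t|^q}{q}+\frac{|v|^p}{p}-tv\ \ge\ \frac{(\phi_q(t)-\phi_p(v))^2}{2\bar p}.
\]
\end{lemma}

\begin{proof}
By symmetry, assume $p\ge2$. Put $a=|t|^{q/2}$ and $b=|v|^{p/2}$.
If $tv<0$, the left side is at least $(a^2+b^2)/p\ge(a+b)^2/(2p)$.
If $tv\ge0$, the weighted arithmetic--geometric mean inequality gives
\[
\frac{a^2}q+\frac{b^2}p-\frac{(a-b)^2}p
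=\Big(1-\frac2p\Big)a^2+\frac2p\,ab\ \ge\ a^{2/q}b^{2/p}=tv. \qedhere
\]
\end{proof}

We also need a monotone polynomial approximation of the sign function. Set
\[
\delta\triangleq\frac\varepsilon6,\qquad
\eta\triangleq\frac1{192\kappa},\qquad
n\triangleq\Big\lceil\frac1\eta\log_4\frac8{\eta\delta}\Big\rceil,\qquad
M\triangleq(4n+1)^2 .
\]
Let $m$ be the least even integer with $2^m\ge M^2/\delta$, and let $K\triangleq2n+m/2$.
Then $m=O(L)$ and $K=O(\kappa L)$.

\begin{lemma}
\label{lem:sign}
There is an odd polynomial $P$ with $P'=V^2$, where $V$ is a polynomial of degree $2n$, such that $|P|\le1$ and $V^2\le M$ on $[-1,1]$, and $P\ge1-\delta$ on $[\eta,1]$.
\end{lemma}

\begin{proof}
Let $C_n$ be the Chebyshev polynomial and $V_0(t)=C_n(1+\eta^2-t^2)$.
Then $|V_0|\le1$ on $[\eta,1]$.
For $a\ge1$ we have $C_n(a)\ge\frac12(a+\sqrt{a^2-1})^n$, so $V_0\ge\frac12(1+\eta)^n\ge\frac12 2^{\eta n}$ on $[0,\eta/2]$.
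Thus $I\triangleq\int_0^1V_0^2\ge\eta4^{\eta n}/8\ge1/\delta$.
Take $V=V_0/\sqrt I$ and $P(t)=\int_0^tV^2$.
This polynomial is odd and increasing, $P(1)=1$, and $1-P\le1/I$ on $[\eta,1]$.
Markov's inequality for polynomials gives $P'\le(\deg P)^2=M$ on $[-1,1]$.
\end{proof}

\section{Moment Formulation and Optimality Conditions}
\label{sec:moment}

In this section we associate a convex program with a ball of candidate weight vectors.
We first replace the ball by a polytope, so that every valid linear inequality can be used in the relaxation.

\subsection{Polyhedral Reformulation of a Ball}

Let $H=\lceil8d/\tau\rceil$ and $\Gamma=\{j/H:j\in\mathbb Z,\ |j|<H\}$.
Let $w^\circ$ attain $\OPT_\gamma$, and obtain $w^\star\in\Gamma^d$ by rounding $(1-\tau/8)w^\circ$ toward zero.
Then $\|w^\star-w^\circ\|_q\le\tau/4$, and therefore
\begin{equation}
\label{eq:wstar}
\|w^\star\|_q\le1-\tau/8,\qquad
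\Pr\big[y\ip{w^\star}x<\rho+\tau/2\big]\le\OPT_\gamma .
\end{equation}

We write $\Theta(c,r)$ for the Euclidean ball with center $c$ and radius $r$, and only consider $\|c\|_2\le1$ and $\frac{71}{72}r_0\le r\le1$.
The ball is \emph{safe} if it contains $\phi_q(w^\star)$, and \emph{terminal} if $r\le r_0$.
If $p\in\{1,\infty\}$ or $\rho=0$, then $r_0=1$, and the only ball we use is the terminal ball $\Theta(0,1)$.
Let $w_c\triangleq\phi_q^{-1}(c)$, with $w_c=0$ when $q=\infty$.

Let $\Pi$ be the set of tuples $\pi$ of $d$ probability vectors on $\Gamma$.
We use $(\pi_{i,t})_{t\ne0}$ as variables and write $\pi_{i,0}=1-\sum_{t\ne0}\pi_{i,t}$.
If $W\in\Gamma^d$ is a random vector whose coordinates have these laws, then
\[
w(\pi)\triangleq\E W,\quad
u(\pi)\triangleq\frac{\E\phi_q(W)-c}{r},\quad
A(\pi)\triangleq\E\|\phi_q(W)\|_2^2,\quad
B(\pi)\triangleq\frac{\E\|\phi_q(W)-c\|_2^2}{r^2}
\]
are \emph{affine} functions of $\pi$. The polytope $\Omega$ of the ball is defined by
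\begin{equation}
\label{eq:omega}
\pi_{i,t}\ge0\ \ (i\le d,\ t\in\Gamma),\qquad 1-A\ge0,\qquad 2-B\ge0,\qquad B-\tfrac12\ge0,
\end{equation}
where the last constraint is omitted for terminal balls.
We denote by $\pi^\star$ the point mass at $w^\star$ and set $u^\star\triangleq u(\pi^\star)$.
Thus $B(\pi^\star)=\|u^\star\|_2^2$, and the ball is safe exactly when $\|u^\star\|_2\le1$.

\begin{lemma}[Safe bounds on margins]
\label{lem:range}
Let $R\triangleq8r^\beta$. Every $\pi\in\Omega$ satisfies $\|w(\pi)\|_q\le1$, and $|\ip{w(\pi)-w_c}{x}|\le R$ whenever $\|x\|_p\le2$.
\end{lemma}

\begin{proof}
The case $q=\infty$ is immediate. Otherwise, Jensen's inequality gives $\|w(\pi)\|_q^q\le A(\pi)\le1$.
By the inequalities of Jensen and H\"older, it remains to show that $\E\|W-w_c\|_q^q\le(4r^\beta)^q$.
For real $t,t'$, write $a=\phi_q(t)$ and $a'=\phi_q(t')$.
\begin{itemize}
\item If $q\ge2$, then $|t-t'|^q\le2^{q-2}(a-a')^2$. This follows from the superadditivity of $t^{q/2}$ when the signs agree, and from its convexity when they differ. Summing over coordinates and using $B\le2$ gives the bound $2^{q-1}r^2$.
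\item If $q<2$, the mean value theorem gives $|t-t'|^q\le2^q|a-a'|^q(a^2+a'^2)^{1-q/2}$. We apply H\"older's inequality over the coordinates and the expectation together. Since $B\le2$ and $A+\|c\|_2^2\le2$, this gives the bound $2^q(2r^2)^{q/2}2^{1-q/2}=2^{q+1}r^q$.
\end{itemize}
Both bounds are at most $(4r^\beta)^q$.
\end{proof}

\subsection{Moment Problem}

A \emph{pseudo-expectation} on $\Omega$ is a linear functional $\pE$ on polynomials in $\pi$ of degree at most $2K+1$ with three properties.
It satisfies $\pE1=1$, it maps every monomial into $[-1,1]$, and $\pE[GS^2]\ge0$ for each left side $G$ in \eqref{eq:omega} and each polynomial $S$ of degree at most $K$.
These functionals form a convex set, which contains the evaluation at each point of $\Omega$.

\begin{lemma}
\label{lem:positive}
Let $\pE$ be a pseudo-expectation on $\Omega$ and let $\ell$ be affine in $\pi$.
\begin{enumerate}
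\item[(a)] If $\ell\ge0$ on $\Omega$ and $\deg S\le K$, then $\pE[\ell S^2]\ge0$. In particular, $\pE[S^2]\ge0$.
\item[(b)] Suppose that $\ell(\Omega)\subseteq[a,b]$ with $a<b$, and that $F$ is a polynomial of degree at most $4n+1$ that is nonnegative on $[a,b]$. If $\deg S\le m/2$, then $\pE[F(\ell)S^2]\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The polytope is nonempty, since it contains $\pE\pi$.
By Farkas' lemma, the function $\ell$ in (a) is a nonnegative combination of the left sides in \eqref{eq:omega} and of $1=\sum_t\pi_{1,t}$. This proves (a).
By the Markov--Luk\'acs theorem~\citep[Section~1.21]{szego1975}, $F(t)=(t-a)\sigma_1(t)+(b-t)\sigma_2(t)$, where $\sigma_1,\sigma_2$ are sums of squares of polynomials of degree at most $2n$.
Part (b) now follows from (a).
\end{proof}

We next define the screened loss.
Let $\mathrm{clip}$ denote the projection of $\R$ onto $[-2R,2R]$. For $x\in\R^d$ and $s\in\R$, put
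\[
\ell_{x,s}(\pi)\triangleq\frac{\mathrm{clip}(\ip{w_c}x-s)+\ip{w(\pi)-w_c}{x}}{3R}.
\]
Suppose $\|x\|_p\le2$. By Lemma~\ref{lem:range}, $\ell_{x,s}$ maps $\Omega$ into $[-1,1]$, and
\begin{equation}
\label{eq:screen}
\ip{w_c}x-s>2R\ \Rightarrow\ \ell_{x,s}\ge\tfrac13\text{ on }\Omega,
\qquad
\ip{w_c}x-s<-2R\ \Rightarrow\ \ell_{x,s}\le-\tfrac13\text{ on }\Omega .
\end{equation}
These two cases describe the screened samples. For the others, $\ell_{x,s}$ is the shifted margin divided by $3R$.

For a terminal ball, set $g=\lambda=0$. For any other ball, set $g=\rho r^2/(8\bar p)$ and $\lambda=8^m$.
From now on, $s\triangleq\rho-g$. The loss polynomial and the moment tensor are
\[
\Lambda(\pi)\triangleq\E_{(x,y)}\big[1-P(\ell_{yx,s}(\pi))\big],
\qquad
T\triangleq\pE\big[u(\pi)^{\otimes m}\big].
\]
With $\|T\|$ denoting the Frobenius norm, the moment problem is
\begin{equation}
\label{eq:program}
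\min_{\pE}\ \ \pE[\Lambda]+\frac\lambda2\|T\|^2 .
\end{equation}
The loss charges only $\rho-g$ for a perturbation of norm $\rho$.
The penalty favors spread solutions, for which this discount will be justified.

\subsection{Feasibility and the Gap Condition}

We call a ball \emph{active} if it is safe and, in addition, it is terminal or $\|u^\star\|_2>71/72$.
A safe ball that is not active can be shrunk without moving its center.
Hence \eqref{eq:program} has to be solved only for active balls.

\begin{lemma}[Gap condition]
\label{lem:gap}
Let $N\triangleq(2d/\tau)^K$.
There is a procedure that takes a ball, uses $\poly(N)$ time and queries of tolerance $1/\poly(N)$, and either fails or returns a pseudo-expectation on $\Omega$.
If the ball is active, then $\pi^\star\in\Omega$, the procedure does not fail, and
\begin{equation}
\label{eq:gap}
\pE[\Lambda]-\Lambda(\pi^\star)+\lambda\ip{T}{T-(u^\star)^{\otimes m}}\le3\delta .
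\end{equation}
\end{lemma}

\begin{proof}
The number $j$ of nonconstant monomials is $\poly(N)$, and so are $1/\delta$ and $8^m$.
The coefficients of $P$ are $2^{O(n)}$, because $|P|\le1$ on $[-1,1]$.
Those of $\ell_{yx,s}$ and $u$ are $\poly(2d/\tau)$, because $R\ge r\ge\sqrt{\tau/2}$.
One query per monomial therefore gives a polynomial $\widehat\Lambda$ whose coefficient errors sum to at most $\delta$.
Then $|\pE[\widehat\Lambda-\Lambda]|\le\delta$ for every pseudo-expectation.
Also, $\|T\|\le C$ for every pseudo-expectation, for some $1\le C\le\poly(N)$.

Suppose that the ball is active, and let $\theta=\tau/(8d)$.
On $\Pi$ we have $0\le A\le d$ and $0\le B\le4d/r^2\le8d/\tau$.
Moreover, $A(\pi^\star)\le1-\tau/8$ and $B(\pi^\star)\le1$, and $B(\pi^\star)>(71/72)^2$ if the ball is not terminal.
It follows that $(1-\theta)\pi^\star+\theta\Pi\subseteq\Omega$.
Thus $\Omega$ contains $\pi^\star$ and an axis-parallel cube of side $\theta/|\Gamma|$.
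This cube contains a grid with $2K+2$ values per axis and common denominator $H'=\lceil(2K+2)|\Gamma|/\theta\rceil$.
No nonzero polynomial of degree at most $2K+1$ vanishes on the grid, so the evaluations at some $j+1$ of its points are affinely independent.
Viewed as a subset of $[-1,1]^j$, the feasible set of \eqref{eq:program} therefore has volume at least $v_0=(H')^{-(2K+1)j}/j!$.

We now use the standard guarantee of the ellipsoid method~\citep{bental2001}.
Consider a convex body in $[-1,1]^j$ with volume at least $v_0$ and a separation oracle, and a convex function that varies by at most $C'$ on it.
The method finds a feasible point within $\zeta$ of the minimum in $\poly(j,\log(1/v_0),\log(C'/\zeta))$ steps.
Here, separation amounts to testing matrices of size $\poly(N)$ for positive semidefiniteness.
We apply the method to the objective $\widehat F$ of \eqref{eq:program} with $\widehat\Lambda$ in place of $\Lambda$, taking $t=\delta/(4\cdot8^mC^2)$ and $\zeta=t\delta/2$.
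The procedure fails if no feasible point is found within this number of steps.

Finally, let $G$ be the left side of \eqref{eq:gap} with $\widehat\Lambda$ in place of $\Lambda$.
Let $\pE'$ be the mixture of the output $\pE$ and the evaluation at $\pi^\star$, with weights $1-t$ and $t$. Then
\[
-\zeta\le\widehat F(\pE')-\widehat F(\pE)
=-tG+\frac{\lambda t^2}2\|T-(u^\star)^{\otimes m}\|^2
\le-tG+2\lambda C^2t^2 .
\]
Hence $G\le\delta$. Replacing $\widehat\Lambda$ by $\Lambda$ adds at most $2\delta$.
\end{proof}

\section{Safe Screening for Robust Learning}
\label{sec:screening}

We now turn solutions of \eqref{eq:program} into classifiers.
An ideal rule, which refers to the unknown vector $u^\star$, tells us when one of these classifiers is near-optimal.
A practical rule then covers the remaining case without access to $u^\star$.

\subsection{Ideal Rule}

Given a ball and a pseudo-expectation on its polytope, define
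\[
f(x)\triangleq\pE[P(\ell_{x,0})],\qquad
\psi(x,y)\triangleq\pE[P(\ell_{yx,s})]-\Delta,
\]
where $\Delta=\delta$ for a terminal ball and $\Delta=\delta+M2^m\|T\|$ otherwise.
The score $f$ plays the role of a vote over halfspaces.
The next lemma bounds it on a whole uncertainty set, whether or not the ball is safe.

\begin{lemma}[Robustness certificate]
\label{lem:certificate}
If $\|x\|_p\le1$ and $\|z\|_p\le\rho$, then $yf(x+z)\ge\psi(x,y)$. Moreover, $\psi(x,y)\le1$.
\end{lemma}

\begin{proof}
Since $f$ is odd, we may assume $y=1$. Write $\ell=\ell_{x,s}$ and $\ell'=\ell_{x+z,0}$.
By Lemmas~\ref{lem:sign} and~\ref{lem:positive}(b), both $\pE P(\ell)$ and $\pE P(\ell')$ lie in $[-1,1]$, so $\psi\le1$.
Together with \eqref{eq:screen}, the same lemmas settle two cases.
If $\ip{w_c}x-s<-2R$, then $\pE P(\ell)\le-1+\delta$.
If $\ip{w_c}{x+z}>2R$, then $\pE P(\ell')\ge1-\delta$.

In the remaining case, clipping can only decrease $\ell$ and only increase $\ell'$. Hence
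\begin{equation}
\label{eq:difference}
3R(\ell'-\ell)\ge s+\ip{w(\pi)}z .
\end{equation}
With $\ell_t=(1-t)\ell+t\ell'$, which maps $\Omega$ into $[-1,1]$, we also have
\begin{equation}
\label{eq:integral}
\pE P(\ell')-\pE P(\ell)=\int_0^1\pE\big[(\ell'-\ell)V(\ell_t)^2\big]\,dt .
\end{equation}
For a terminal ball, $s=\rho$, so the right side of \eqref{eq:difference} is nonnegative on $\Omega$ by Lemma~\ref{lem:range}.
The integrand is then nonnegative by Lemma~\ref{lem:positive}(a).

For any other ball, $1<p<\infty$ and $\rho>0$.
Let $v=-z/\rho$, and write $\phi_p(v)-c=r\mu a$ with $\mu\ge0$ and $\|a\|_2=1$.
Apply Lemma~\ref{lem:young} to each pair $(W_i,v_i)$, sum, and take expectations.
Since $A\le1$ and $\|v\|_p\le1$, we obtain on $\Omega$
\[
1-\ip{w(\pi)}v\ \ge\ \frac{\E\|\phi_q(W)-\phi_p(v)\|_2^2}{2\bar p}
=\frac{r^2}{2\bar p}\big(B(\pi)-2\mu\ip a{u(\pi)}+\mu^2\big).
\]
Put $Y=2\ip a{u(\pi)}$. Using $B\ge\frac12$, $s=\rho-g$ and \eqref{eq:difference}, we arrive at the affine inequality
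\[
\ell'-\ell\ \ge\ \frac g{3R}\,(1-4\mu Y+4\mu^2)\qquad\text{on }\Omega .
\]
The polynomial
\[
1-4\mu Y+4\mu^2+Y^m=(Y-2\mu)^2+(1-Y^2+Y^m)
\]
is nonnegative for all real $Y$. It is therefore a sum of squares of polynomials in $Y$ of degree at most $m/2$.
We apply Lemma~\ref{lem:positive}(a) twice, and then Lemma~\ref{lem:positive}(b) with $F=M-V^2$ and $S=Y^{m/2}$:
\begin{align*}
\pE\big[(\ell'-\ell)V(\ell_t)^2\big]
&\ge\frac g{3R}\,\pE\big[(1-4\mu Y+4\mu^2)V(\ell_t)^2\big]\\
&\ge-\frac g{3R}\,\pE\big[Y^mV(\ell_t)^2\big]
\ \ge\ -\frac g{3R}\,M\,\pE[Y^m].
\end{align*}
Here $g\le3R$ and $\pE[Y^m]=2^m\ip T{a^{\otimes m}}\le2^m\|T\|$.
Substitution into \eqref{eq:integral} finishes the proof.
\end{proof}

Let $\mathcal J$ consist of the midpoints of $\lceil1/\delta\rceil$ equal subintervals of $[-1,1]$. For $\theta\in\mathcal J$, define
\[
h_\theta(x)\triangleq\sign(f(x)-\theta),\qquad U_\theta\triangleq\Pr[\psi(x,y)\le y\theta],
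\]
with $\sign(0)=1$. One query estimates $U_\theta$, and no optimization over perturbations is needed.

\begin{lemma}
\label{lem:threshold}
We have $\mathcal R_\rho(h_\theta)\le U_\theta$ for every $\theta\in\mathcal J$, and $\min_\theta U_\theta\le\frac12(\pE[\Lambda]+\Delta)+\delta$.
\end{lemma}

\begin{proof}
If $\psi(x,y)>y\theta$, then Lemma~\ref{lem:certificate} gives $y(f(x+z)-\theta)>0$ for all $\|z\|_p\le\rho$. This is the first claim.
The set $\mathcal J$ is symmetric and $\psi\le1$.
For fixed $(x,y)$, the fraction of $\theta\in\mathcal J$ with $y\theta\ge\psi$ is thus at most $(1-\psi)/2+\delta$.
The second claim follows by averaging, since $\E[1-\psi]=\pE[\Lambda]+\Delta$.
\end{proof}

\begin{theorem}[Ideal rule]
\label{thm:ideal}
For an active ball, the output of Lemma~\ref{lem:gap} satisfies
\[
\ip T{(u^\star)^{\otimes m}}\le4^{-m}\|T\|\ \text{ or the ball is terminal}
\quad\Rightarrow\quad
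\min_\theta U_\theta\le\OPT_\gamma+4\delta .
\]
\end{theorem}

\begin{proof}
We first show that $(\tau/2+g)/(3R)\ge\eta$.
For a terminal ball, this ratio is at least $\tau/(48r_0^\beta)=1/(48\kappa)$.
Otherwise $r_0<r\le1$ and $r_0^2=\bar p\tau/\gamma$. Since $\tau/2+g\ge\gamma r^2/(8\bar p)$,
\[
\frac{\tau/2+g}{3R}\ge\frac{\gamma r^{2-\beta}}{192\bar p}\ge\frac{\gamma r_0^{2-\beta}}{192\bar p}=\frac1{192\kappa}=\eta .
\]
If $y\ip{w^\star}x\ge\rho+\tau/2$, then $\ell_{yx,s}(\pi^\star)\ge\min\{\frac13,(\tau/2+g)/(3R)\}\ge\eta$.
By \eqref{eq:wstar} and Lemma~\ref{lem:sign}, it follows that $\Lambda(\pi^\star)\le2\,\OPT_\gamma+\delta$.

For a terminal ball, \eqref{eq:gap} gives $\pE[\Lambda]+\Delta\le\Lambda(\pi^\star)+4\delta$.
Otherwise $\lambda\ip T{(u^\star)^{\otimes m}}\le2^m\|T\|$, and \eqref{eq:gap} gives
\[
\pE[\Lambda]+\Delta-\Lambda(\pi^\star)
\le4\delta+(M+1)2^m\|T\|-8^m\|T\|^2
\le4\delta+\frac{(M+1)^2}{4\cdot2^m}\le5\delta .
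\]
In both cases $\pE[\Lambda]+\Delta\le2\,\OPT_\gamma+6\delta$, and Lemma~\ref{lem:threshold} applies.
\end{proof}

\subsection{Practical Rule}

When the ideal rule does not apply, $T$ is correlated with $(u^\star)^{\otimes m}$.
The correlation may be as small as $4^{-m}$, but this is enough to recover a direction that makes a constant angle with $u^\star$.
With $e_i$ denoting the coordinate vectors, let
\[
\mathcal X\triangleq\Big\{\frac1{96}\sum_{l=1}^{96}n_le_{i_l}:\ 1\le i_l\le d,\ n_l\in\mathbb Z,\ |n_l|\le2d\Big\}.
\]
This set has $(2d)^{O(1)}$ elements and contains every $e_i$.
A \emph{contraction} of $T$ is a vector $T(\chi_1,\dots,\chi_{m-1},\cdot)\in\R^d$ with all $\chi_l\in\mathcal X$.

\begin{lemma}[Decoding]
\label{lem:decode}
Let $T$ be a symmetric tensor of order $m$, and let $\|v\|_2\le1$ satisfy $\ip T{v^{\otimes m}}>4^{-m}\|T\|$.
Then some contraction $b$ of $T$ satisfies $\ip bv^2>\|b\|_2^2/32$.
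\end{lemma}

\begin{proof}
For $v_i\ne0$, let $n_i=\min\{\lceil2/|v_i|\rceil,2d\}$.
Then $n_i|v_i|\le3$, and $\sum_i|v_i|/n_i\le\sum_i\big(v_i^2/2+|v_i|/(2d)\big)\le1$.
Consider the random vector that equals $\sign(v_i)n_ie_i$ with probability $|v_i|/n_i$, and zero with the remaining probability.
Its mean is $v$, and its second moment matrix is diagonal with entries at most $3$.
The average $\chi$ of $96$ independent copies lies in $\mathcal X$, has mean $v$, and satisfies
\[
\E\ip b\chi^2\le\ip bv^2+\|b\|_2^2/32\qquad\text{for all }b\in\R^d.
\]
Suppose that the conclusion fails. Then $\E\ip b\chi^2\le\|b\|_2^2/16$ for every contraction $b$.
Take independent copies $\chi_1,\dots,\chi_m$ of $\chi$, and put $a_l=\E\|T(\chi_1,\dots,\chi_l,\cdot,\dots,\cdot)\|^2$.
By symmetry, each vector
\[
T(\chi_1,\dots,\chi_l,\cdot,e_{i_{l+2}},\dots,e_{i_m})
\]
is a contraction, and it is independent of $\chi_{l+1}$.
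Summing over the indices gives $a_{l+1}\le a_l/16$.
Jensen's inequality now yields $\ip T{v^{\otimes m}}^2\le a_m\le16^{-m}\|T\|^2$, a contradiction.
\end{proof}

We can now define the \emph{children} of a ball $\Theta(c,r)$ that is not terminal. All of them have radius $71r/72$.
One has center $c$.
If the procedure of Lemma~\ref{lem:gap} does not fail, each nonzero contraction $b$ of $T$ gives two more.
Their centers are the projections of $c\pm rb/(6\|b\|_2)$ onto the Euclidean unit ball.
A terminal ball has no children.

\begin{theorem}[Practical rule]
\label{thm:practical}
Every safe ball has a safe child or yields a classifier with $U_\theta\le\OPT_\gamma+4\delta$.
\end{theorem}

\begin{proof}
If the ball is not active, its child with center $c$ is safe.
If it is active, Theorem~\ref{thm:ideal} applies unless the ball is not terminal and $\ip T{(u^\star)^{\otimes m}}>4^{-m}\|T\|$.
In that case, Lemma~\ref{lem:decode} gives a unit vector $a=\pm b/\|b\|_2$ with $\ip a{u^\star}>1/6$. Therefore
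\[
\|u^\star-a/6\|_2^2\le1-\frac1{18}+\frac1{36}\le\Big(\frac{71}{72}\Big)^2 .
\]
So $c+ra/6$ is within $71r/72$ of $\phi_q(w^\star)$.
The latter point lies in the unit ball, so projection does not increase this distance.
\end{proof}

Algorithm~\ref{alg:learner} applies the rule dynamically.
It cannot tell which children are safe, so it explores all of them and compares the certified risks.

\begin{algorithm}[H]
\caption{Dynamic Safe Balls for Robust Agnostic Learning}
\label{alg:learner}
\begin{algorithmic}[1]
\Require $p,\gamma,\rho,\varepsilon$ and access to statistical queries
\State $\mathcal B\gets\{\Theta(0,1)\}$
\While{$\mathcal B\ne\emptyset$}
  \State Remove a ball from $\mathcal B$ and run the procedure of Lemma~\ref{lem:gap} on it
  \If{a pseudo-expectation is returned}
    \State For each $\theta\in\mathcal J$, store $h_\theta$ and an estimate of $U_\theta$ with error at most $\delta$
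  \EndIf
  \State Add the children of the ball to $\mathcal B$
\EndWhile
\State \Return the stored classifier with the smallest estimate
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]
\label{thm:main}
For all $1\le p\le\infty$, $0\le\rho<\gamma\le1$ and $\varepsilon\in(0,1)$, Algorithm~\ref{alg:learner} returns a classifier with $\mathcal R_\rho(h)\le\OPT_\gamma+\varepsilon$.
Its time, number of queries and inverse tolerance are at most
\[
(2d/\tau)^{O(\kappa L+L^2)} .
\]
Consequently, there is a learner whose time and sample size obey the same bound.
\end{theorem}

\begin{proof}
The ball $\Theta(0,1)$ is safe.
Among the safe balls visited, one of smallest radius has no safe child.
By Theorem~\ref{thm:practical}, it yields $U_\theta\le\OPT_\gamma+4\delta$.
The final selection loses at most $2\delta$, and Lemma~\ref{lem:threshold} bounds the robust risk of the output by $\OPT_\gamma+6\delta$.

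Each ball has at most $1+2|\mathcal X|^{m-1}=(2d)^{O(L)}$ children.
Since $r_0\ge\sqrt\tau$, there are $O(L)$ generations, and hence $(2d)^{O(L^2)}$ balls.
Each costs $\poly(N)=(2d/\tau)^{O(\kappa L)}$, and so does one evaluation of $h$.
\end{proof}

For the Euclidean norm, the spectral projection used by \citet[Section~2.1]{dkm2019} removes $d$ from the exponential term.

\begin{theorem}[Euclidean perturbations]
\label{thm:euclid}
For $p=2$, where $\kappa\asymp1/\sqrt{\gamma(\gamma-\rho)}$, the bound in Theorem~\ref{thm:main} can be replaced by $\poly(d)\,2^{O(\kappa L^2+L^3)}$.
\end{theorem}

\begin{proof}
Let $d'=\lceil24/(\varepsilon\tau^2)\rceil$. If $d\le d'$, apply Theorem~\ref{thm:main}.
Otherwise, estimate $\Sigma=\E xx^\top$ by a symmetric matrix with entrywise error at most $1/(dd')$, and hence operator norm error at most $1/d'$.
Let $E$ be the orthogonal projection onto its top $d'$ eigenvectors.
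Since $\operatorname{tr}\Sigma\le1$, Weyl's inequality gives $v^\top\Sigma v\le3\|v\|_2^2/d'$ whenever $Ev=0$.
By Markov's inequality,
\[
\Pr\big[|\ip{w^\circ}{x-Ex}|>\tau/2\big]\le\frac{12}{d'\tau^2}\le\frac\varepsilon2 .
\]
The benchmark for $(Ex,y)$ at margin $\gamma-\tau/2$ is therefore at most $\OPT_\gamma+\varepsilon/2$.
Apply Theorem~\ref{thm:main} in dimension $d'$ with this margin, radius $\rho$ and excess error $\varepsilon/2$. This at most doubles $\kappa$.
Since $\|Ez\|_2\le\|z\|_2$, the classifier $x\mapsto h(Ex)$ has the required robust risk.
\end{proof}

\begin{remark}
The radius may vary between samples, as it does in the robust SVM.
Suppose that each sample carries a radius $\varrho\in[\rho,1]$, seen during training only, and that the benchmark counts the event $y\ip wx<\varrho+\tau$.
Use the shift $s=\varrho-g$ for that sample.
In Lemma~\ref{lem:certificate}, with $v=-z/\varrho$, this adds the term $(\varrho-\rho)(1-\ip{w(\pi)}v)$, which is nonnegative on $\Omega$.
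Theorem~\ref{thm:main} thus holds with the exponent of the smallest radius $\rho$.
\end{remark}

\section{Lower Bounds}
\label{sec:lower}

\subsection{Hard Distributions}

Throughout this section, assume $\gamma\le1/2$ and $\kappa\ge16$, and set
\begin{equation}
\label{eq:hard}
k=\lfloor\kappa/8\rfloor,\qquad d=2k,\qquad\varepsilon=\frac1{12\sqrt k}.
\end{equation}
Since $1/\tau\le\kappa^2$, the bound of Theorem~\ref{thm:main} at these parameters is $2^{O(\kappa\log^2\kappa)}$.

For a set $S\subseteq\{1,\dots,k\}$ of odd size, draw $b$ uniformly from $\{\pm1\}^k$.
Let $y$ be the parity $\prod_{i\in S}b_i$, flipped independently with probability $1/4$.
The feature vector is $x=Z(b)+y\rho e$, where
\[
\begin{aligned}
e&=e_1, & Z(b)&=\tfrac12k^{-1/p}(0,b,0,\dots,0) &&\text{if }p\le2,\\
e&=(2k)^{-1/p}\mathbf 1, & Z(b)&=\tfrac12(2k)^{-1/p}(b,-b) &&\text{if }p>2 .
\end{aligned}
\]
Here $\|e\|_p=1$ and $\|x\|_p\le1$.
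The label can be read from $x$, but an admissible perturbation erases it.

\begin{lemma}
\label{lem:hard}
For each such $S$, every classifier with $\mathcal R_\rho(h)\le\OPT_\gamma+\varepsilon$ satisfies $\Pr[h(Z(b))\ne y]\le\frac12-\varepsilon$.
\end{lemma}

\begin{proof}
For odd $j$, the correlation between majority and parity on $j$ bits is
\[
(-1)^{(j-1)/2}\,2^{1-j}\binom{j-1}{(j-1)/2},
\]
see \citet[Section~5.3]{odonnell2014}. Its absolute value is at least $1/\sqrt{2j}$.
Let $\sigma$ be its sign for $j=|S|$, and let $X=\sigma\sum_{i\in S}b_i$. Then
\[
\Pr[yX\ge1]\ge\frac12+\frac1{4\sqrt{2k}}\ge\frac12+2\varepsilon .
\]
We construct $w$ with $\|w\|_q\le1$, $\ip we\ge1-\nu$, and $\ip w{Z(b)}=aX$ for some $a\ge2\tau$.
\begin{itemize}
\item If $p\le2$, let $t=\nu^{1/q}$ and $w=((1-\nu)^{1/q},\ \sigma tk^{-1/q}\mathbf 1_S,\ 0,\dots,0)$. For $q=\infty$, this means $t=1$ and $w=(1,\sigma\mathbf 1_S,0,\dots,0)$. The first two conditions are immediate. Since $t\ge\kappa\tau/2$, we have $a=t/(2k)\ge2\tau$.
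\item If $p>2$, let $t=\kappa\tau=\min\{1,\sqrt{p\nu}\}$ and $C=1+t^2/p\le1+\nu$, and take
\[
w=C^{-1}(2k)^{-1/q}\,(\mathbf 1+\sigma t\mathbf 1_S,\ \mathbf 1-\sigma t\mathbf 1_S).
\]
Since $1\le q\le2$, we have $(1\pm t)^q\le(1\pm t)(1\pm(q-1)t)$. Averaging the two signs gives $1+(q-1)t^2\le C^q$, so $\|w\|_q\le1$. Also $\ip we=1/C\ge1-\nu$, and $a=t/(2kC)\ge2\tau$.
\end{itemize}
When $yX\ge1$, we obtain $y\ip wx\ge\rho(1-\nu)+2\tau>\gamma$. Thus $\OPT_\gamma\le\frac12-2\varepsilon$.
Finally, $\|x-Z(b)\|_p=\rho$, so $\Pr[h(Z(b))\ne y]\le\mathcal R_\rho(h)$.
\end{proof}

\subsection{Statistical Query Learners}

The usual counting argument for parities~\citep{blum1994} now applies, with no restriction on the output classifier.

\begin{theorem}
\label{thm:sq}
Let $1\le p\le\infty$. If a learner for the parameters \eqref{eq:hard} uses only $Q$ statistical queries of tolerance $\xi$, then $Q/\xi^2\ge2^k/3-9k$.
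\end{theorem}

\begin{proof}
A query is a function $F(b,y)\in[-1,1]$.
Call its mean under independent uniform $b$ and $y$ the null answer.
For the set $S$, the true mean differs from the null answer by half the Fourier coefficient at $S$ of $\frac12(F(b,1)-F(b,-1))$.
By Parseval's identity, the null answer is invalid for at most $1/\xi^2$ sets.

Let the oracle give the null answer whenever it is valid, and fix the learner's random bits.
Outside at most $Q/\xi^2$ sets $S$, the learner sees only null answers and returns the same $h$.
If this $h$ succeeds for $S$, then Lemma~\ref{lem:hard} shows that the Fourier coefficient of $h(Z(\cdot))$ at $S$ is at least $4\varepsilon=1/(3\sqrt k)$.
This holds for at most $9k$ sets.
There are $2^{k-1}$ odd sets, so averaging over the random bits gives $\frac23\,2^{k-1}\le Q/\xi^2+9k$.
\end{proof}

\begin{remark}
\label{rem:infty}
For $p=\infty$, the base $d$ in Theorem~\ref{thm:main} is also necessary.
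Take the largest $k\le1/(2\tau)$ with $k\equiv1\pmod4$, together with $\varepsilon=1/(12\sqrt k)$ and any $d\ge k$.
Use $b\in\{\pm1\}^d$, $|S|=k$, $Z(b)=b/2$, $e=\mathbf 1$ and $w=\mathbf 1_S/k$.
Then $\sigma=1$, and the margin is at least $\rho+1/(2k)\ge\gamma$ when $yX\ge1$.
The same count gives $Q/\xi^2\ge\frac23\binom dk-9k$, which is $d^{\Omega(\kappa)}$ for large $\kappa$ and $d\ge\kappa^2$.
\end{remark}

\subsection{General Learners}

The noisy parity problem on $j$ bits asks to distinguish examples labeled by an unknown parity, with noise rate $1/4$, from examples with independent uniform labels.
The best known running time is $2^{O(j/\log j)}$~\citep{blum2003}.

\begin{theorem}
\label{thm:lpn}
Let $1\le p\le\infty$. A learner with time $\mathcal T$ for the parameters \eqref{eq:hard} gives an algorithm for noisy parity on $k-1$ bits with time $\poly(k)\,\mathcal T$.
Hence, if noisy parity on $j$ bits requires time $2^{j^{1-o(1)}}$ in the same model of computation, then $\mathcal T\ge2^{\kappa^{1-o(1)}}$.
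\end{theorem}

\begin{proof}
Append a uniform bit $b_k$ to each example.
Form two streams, one with the original labels and one with the labels multiplied by $b_k$.
If the labels come from a parity, then one stream comes from a parity of odd size.
The map $(b,y)\mapsto(Z(b)+y\rho e,y)$ does not depend on that parity.
Apply it, and run the learner three times on each stream.
Estimate $\Pr[h(Z(b))\ne y]$ for each output to within $\varepsilon/3$, using $O(k)$ fresh examples of its stream.
Answer ``parity'' if some estimate is at most $\frac12-\frac\varepsilon2$.
For uniform labels, all six true errors equal $\frac12$.
For parity labels, Lemma~\ref{lem:hard} shows that one of them is at most $\frac12-\varepsilon$ with probability at least $26/27$.
\end{proof}

\section{Conclusion}

We determined how the cost of robust agnostic learning of halfspaces depends on the radius that the learner gives up.
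For every $\ell_p$ norm, the exponent is the number $\kappa$ in \eqref{eq:kappa}.
At the parameters \eqref{eq:hard}, the SQ complexity lies between $2^{\Omega(\kappa)}$ and $2^{O(\kappa\log^2\kappa)}$, and the exponent $\kappa^{1-o(1)}$ is necessary for all learners if noisy parity needs nearly exponential time.
The gain over polynomial approximation comes from screening on a safe ball together with the curvature of the norm.
It vanishes for the polyhedral norms $\ell_1$ and $\ell_\infty$.

Several refinements remain open.
Our lower bounds use excess error of order $\kappa^{-1/2}$ and do not settle the case of constant $\varepsilon$.
For fixed radii, our upper bound is quasi-polynomial in $1/\varepsilon$, so the earlier proper learners can be faster when $\varepsilon$ is extremely small.
Finally, for $p\notin\{2,\infty\}$, we do not know whether the exponent $\kappa$ can be combined with a polynomial dependence on the dimension.

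\end{document}
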